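# A short proof of convergence rates for iterative regularization in nonparametric instrumental regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the projected Landweber-Fridman estimator of Johannes, Van Bellegem and Vanhems (2010) when the conditional expectation operator is compact and injective. Under a second-moment condition that their proof uses implicitly, we derive their mean square rates, for every power and every logarithmic source condition, from one elementary risk bound. Its proof truncates the solution and applies a telescoping identity. It needs no perturbation inequality for operator functions and no case distinction on the smoothness. A counterexample shows that the moment condition cannot simply be omitted: the two theorems are false under their printed hypotheses alone. Those hypotheses do suffice when the two projection dimensions are comparable and their product, times its logarithm, is at most of the order of the sample size.

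*Keywords:* Instrumental variable, Ill-posed inverse problem, Landweber-Fridman iteration, Estimated operator, Source condition

*JEL classifications:* Primary C14; secondary C30

## 1 Introduction

In the regression model
$$Y=\varphi(Z)+\varepsilon ,$$
the function $\varphi$ differs from the conditional mean of $Y$ as soon as $\mathbb E(\varepsilon|Z)\neq0$. An observed instrument $W$ with $\mathbb E(\varepsilon|W)=0$ supplies the equation
$$\mathbb E(Y|W)=\mathbb E(\varphi(Z)|W). \tag{1.1}$$
Solving it is an ill-posed problem in which the operator, as well as the left hand side, is known only through a sample.

Johannes, Van Bellegem & Vanhems (2010), hereafter JVV, project (1.1) onto finite-dimensional spaces and stop a Landweber-Fridman iteration after $K$ steps. Their Theorem 4.1 bounds the risk under a power source condition of order $\beta>0$, and their Theorem 5.1 does so under a logarithmic one. All our comments concern the working paper of July 2010; we have not examined the later journal version.

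The difficulty is that the source condition involves the true operator, while the iteration uses the estimated one. The usual remedy is to compare functions of the two operators. Plato & Vainikko (1990) and Blanchard & Mücke (2018) compare fractional powers, and Baquet & Van Bever (2026) prove an operator Lipschitz property of the Landweber filter. JVV import inequalities for fractional powers, treat $\beta<1$, $\beta=1$ and $\beta>1$ separately, and need higher moments of the estimated operator. Their logarithmic case has a second proof, based on convexity.

The goal of this paper is to replace all of this by one lemma, whose proof makes no such comparison. It rests on two observations. First, once the solution is truncated in the singular basis, it lies in the range of every alternating product of the operator and its adjoint. The factors of that product can be replaced by their estimates one at a time. Second, the iteration never moves the component of the error that is orthogonal to the projection space. The discretization error is therefore controlled by the regularization bias and needs no estimate of its own. The source condition enters only at the end, through a scalar inequality.

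Several ingredients are borrowed. The basic error decomposition and the bounds on the Landweber polynomials are classical [Engl et al. (2000)], and telescoping is the standard way to compare integer powers. Approximating the solution by a smoother element is the method of approximate source conditions [e.g. Hofmann et al. (2006)]. The closest precedent we know is Hein (2009), who uses that method for discretized problems under general smoothness conditions. Spectral splitting is also used by Hohage & Weidling (2017), and Hohage & Werner (2022) separate smoothness from operator noise for variational methods. Our contribution is to combine these devices with the two observations above.

We keep the estimator, the stopping rules, the range of $\beta$ and the rates of JVV. One hypothesis has to be corrected, however. Their proofs rest on two variance bounds that do not follow from their printed assumptions, and we show that both theorems fail under those assumptions alone. We prove both theorems whenever these variance bounds hold, and we derive the bounds we need from an explicit moment condition.

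Sections 2 and 3 describe the model and the estimator. Sections 4 and 5 derive the two rates from the risk bound, which is proved in Appendix A. These parts form the complete proof. Section 6 and Appendix B examine the printed assumptions and are not used elsewhere.

## 2 Model and assumptions

Let $L^2_Z$ and $L^2_W$ be the spaces of functions that are square integrable for the laws of $Z$ and $W$. We write $\|\cdot\|$ for their norms and for operator norms, and $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. Assume $\mathbb EY^2<\infty$, and set $r=\mathbb E(Y|W=\cdot)$ and $Tx=\mathbb E(x(Z)|W=\cdot)$. Jensen's inequality gives $\|T\|\le1$.

Like JVV, we assume throughout that $T:L^2_Z\to L^2_W$ is compact and injective and that $r=T\varphi$ with $\varphi\in L^2_Z$. There are then an orthonormal basis $(u_k)$ of $L^2_Z$, an orthonormal system $(v_k)$ in $L^2_W$ and singular values $\lambda_k\in(0,1]$ such that
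$$Tu_k=\lambda_kv_k,\qquad T^\star v_k=\lambda_ku_k .$$
We put $\theta_k=\langle\varphi,u_k\rangle$.

The notation $A\lesssim B$ means $A\le cB$, where $c$ depends only on the fixed constants in the hypotheses. In particular $c$ is free of the sample size, the dimensions and $K$. We write $A\asymp B$ when $A\lesssim B\lesssim A$.

## 3 Estimation and regularization

### 3.1 Projection step

Fix subspaces $\Phi\subset L^2_Z$ and $\Psi\subset L^2_W$ of dimensions $d_Z$ and $d_W$, with orthogonal projections $P_Z$ and $Q_W$. Let $\boldsymbol\phi$ and $\boldsymbol\psi$ be column vectors of orthonormal bases of these spaces. They correspond to the vectors that JVV obtain after normalizing by the Gram matrices. Throughout, $\delta_Z$ and $\delta_W$ are numbers such that
$$\|T(I-P_Z)\|\le\delta_Z,\qquad \|(I-Q_W)T\|\le\delta_W .$$
Set $T_d=Q_WTP_Z$ and $r_d=Q_Wr$. Since $T-T_d=(I-Q_W)T+Q_WT(I-P_Z)$,
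$$\|T-T_d\|\le\delta_Z+\delta_W. \tag{3.1}$$

### 3.2 Estimation of $T_d$ and $r_d$

From independent copies $(Y_l,Z_l,W_l)$, $l=1,\dots,n$, of $(Y,Z,W)$, form
$$\widehat M=\frac1n\sum_{l=1}^n\boldsymbol\psi(W_l)\boldsymbol\phi(Z_l)',\qquad \widehat v=\frac1n\sum_{l=1}^nY_l\,\boldsymbol\psi(W_l).$$
Then $\widehat Tx=\boldsymbol\psi'\widehat M\langle x,\boldsymbol\phi\rangle$ and $\widehat r=\boldsymbol\psi'\widehat v$ define unbiased estimators of $T_d$ and $r_d$, and $\|\widehat T\|=\|\widehat M\|$.

We call $\sigma>0$ a *noise level* if, for a fixed constant $L\ge1$ and all nonrandom $x\in L^2_Z$ and $y\in L^2_W$,
$$
\begin{aligned}
\mathbb E\|(\widehat T-T_d)x\|^2&\le L\sigma^2\|x\|^2, &\qquad \mathbb E\|\widehat r-r_d\|^2&\le L\sigma^2,\\
\mathbb E\|(\widehat T-T_d)^\star y\|^2&\le L\sigma^2\|y\|^2, &\qquad \mathbb P(\|\widehat T\|>L)&\le L\sigma^2 .
\end{aligned}\tag{3.2}
$$
The total error level $\eta>0$ is then defined by
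$$\eta^2=\sigma^2+\delta_Z^2+\delta_W^2 .$$

**Assumption M.** *For a constant $c_0$, we have $\mathbb E\big[(Y^2+|\boldsymbol\phi(Z)|^2)\,|\boldsymbol\psi(W)|^2\big]\le c_0\,d_Zd_W$.*

**Proposition 3.1.** *Under Assumption M, (3.2) holds with $\sigma^2=d_Zd_W/n$ and $L=\max(2,c_0)$.*

*Proof.* Each entry of $\widehat v$ and $\widehat M$ is a mean of $n$ independent copies of one variable. Summing the variances gives
$$\mathbb E\|\widehat r-r_d\|^2+\mathbb E\|\widehat T-T_d\|^2\le\mathbb E|\widehat v-\mathbb E\widehat v|^2+\mathbb E|\widehat M-\mathbb E\widehat M|^2\le c_0\frac{d_Zd_W}{n}. \tag{3.3}$$
This yields the three moment bounds. The event $\|\widehat T\|>2$ forces $\|\widehat T-T_d\|>1$, so Markov's inequality yields the remaining bound. □

**Remark 3.1.** Since $\mathbb E|\boldsymbol\phi(Z)|^2=d_Z$, Assumption M follows from the usual sieve condition $\sup_w|\boldsymbol\psi(w)|^2\lesssim d_W$. For uniform $W$, that condition covers regular histograms and compactly supported scaling functions, which are the two examples of JVV.

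Assumption M also holds if the moments $\mathbb E\phi_i(Z)^2\psi_j(W)^2$ and $\mathbb EY^2\psi_j(W)^2$ are uniformly bounded. This is what JVV implicitly use to obtain the variance bounds (3.5) and (3.6) of their paper. Those two bounds, with exponent 2, control the left side of our (3.3) directly. Hence $\sigma^2=d_Zd_W/n$ satisfies (3.2) in every situation where they are valid. □

### 3.3 Regularization iterative step

Fix $C>1$ and let $\mu=C\max(1,\|\widehat M\|)$. The estimator is the $K$th term of the sequence
$$\widehat\varphi_0=0,\qquad \widehat\varphi_{i+1}=\widehat\varphi_i-\mu^{-2}\,\widehat T^\star(\widehat T\widehat\varphi_i-\widehat r). \tag{3.4}$$
In the coordinates $\widehat\varphi_i=\widehat a_i'\boldsymbol\phi$, this reads $\widehat a_{i+1}=\widehat a_i-\mu^{-2}\widehat M'(\widehat M\widehat a_i-\widehat v)$, which is the recursion of JVV.

## 4 Convergence under mild ill-posedness

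**Assumption 4.1 (Strong source condition).** *For some $\beta,\rho>0$, we have $\varphi=(T^\star T)^{\beta/2}g$ with $\|g\|\le\rho$. Equivalently, $\sum_k\lambda_k^{-2\beta}\theta_k^2\le\rho^2$.*

**Theorem 4.1.** *Let Assumption 4.1 hold, let $\sigma$ be a noise level, and put $b=\beta\wedge1$. If the integer $K\ge1$ satisfies*
$$K\asymp\big(\delta_Z^{2+2b}+\sigma^2\big)^{-1/(\beta+1)}, \tag{4.1}$$
*then $\mathbb E\|\widehat\varphi_K-\varphi\|^2\lesssim\sigma^{2\beta/(\beta+1)}+\delta_Z^{2b}+\delta_W^{2b}$.*

*In particular, under Assumptions M and 4.1, the choice $K\asymp\{\delta_Z^{2+2b}+d_W(d_Z+1)/n\}^{-1/(\beta+1)}$ gives*
$$\mathbb E\|\widehat\varphi_K-\varphi\|^2\lesssim\Big(\frac{d_Zd_W}{n}\Big)^{\frac\beta{\beta+1}}+\delta_Z^{2(\beta\wedge1)}+\delta_W^{2(\beta\wedge1)} .$$

*Proof.* Lemma A.1 in the Appendix states that, for each fixed integer $m\ge1$,
$$\mathbb E\|\widehat\varphi_K-\varphi\|^2\lesssim K\sigma^2+(1+K\delta_Z^2)\sum_k\omega_m(\lambda_k)\theta_k^2, \tag{4.2}$$
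where
$$\omega_m(\lambda)=\min\big\{1,\ (K\lambda^2)^{-m}+\eta^2/\lambda^2\big\}.$$
Take $m=\lceil\beta\rceil$. Because $\min(1,a)\le a^\gamma$ for $a\ge0$ and $0<\gamma\le1$, we have for $0<\lambda\le1$
$$\omega_m(\lambda)\le(K\lambda^2)^{-\beta}+(\eta/\lambda)^{2b}\le\lambda^{-2\beta}\big(K^{-\beta}+\eta^{2b}\big).$$
The sum in (4.2) is thus at most $\rho^2(K^{-\beta}+\eta^{2b})$.

Since $K\ge1$, the rule (4.1) forces $\sigma,\delta_Z\lesssim1$. As $b\le\beta$, it also gives
$$K\delta_Z^2\lesssim1,\qquad K\sigma^2\lesssim\sigma^{\frac{2\beta}{\beta+1}},\qquad K^{-\beta}\lesssim\sigma^{\frac{2\beta}{\beta+1}}+\delta_Z^{\frac{2\beta(1+b)}{\beta+1}} .$$
The first claim follows from $\beta/(\beta+1)\le b\le\beta(1+b)/(\beta+1)$. The second follows from Proposition 3.1. □

## 5 Convergence under severe ill-posedness

**Assumption 5.1 (Weak source condition).** *For some $\beta,\rho>0$, we have $\varphi=\{-\log(T^\star T/2)\}^{-\beta/2}g$ with $\|g\|\le\rho$. Equivalently, $\sum_k\{\log(2/\lambda_k^2)\}^\beta\theta_k^2\le\rho^2$.*

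**Theorem 5.1.** *Let Assumption 5.1 hold, let $\sigma$ be a noise level, and suppose $\eta<1$. If the integer $K\ge1$ satisfies $K\asymp1/\eta$, then*
$$\mathbb E\|\widehat\varphi_K-\varphi\|^2\lesssim|\log\eta^2|^{-\beta}.$$
*Under Assumption M this applies with $\eta^2=d_Zd_W/n+\delta_Z^2+\delta_W^2$.*

*Proof.* Use (4.2) with $m=1$. Here $K\sigma^2\lesssim\eta$, $K\delta_Z^2\lesssim1$ and $\omega_1(\lambda)\lesssim\min(1,\eta/\lambda^2)$. Splitting the sum at $\lambda_k^2=\sqrt\eta$ gives
$$\mathbb E\|\widehat\varphi_K-\varphi\|^2\lesssim\eta+\sqrt\eta\,\|\varphi\|^2+\sum_{\lambda_k^2\le\sqrt\eta}\theta_k^2 .$$
By Assumption 5.1, $\|\varphi\|^2\le\rho^2(\log2)^{-\beta}$ and the last sum is at most $4^\beta\rho^2|\log\eta^2|^{-\beta}$. Finally, $\eta\le\sqrt\eta\lesssim|\log\eta^2|^{-\beta}$ on $(0,1)$. □

**Remark 5.1.** JVV also ask that $\rho$ be small, and their proof uses $(d_Zd_W)^2/n=O(1)$. Neither restriction is needed here. □

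## 6 The role of the moment assumption

In place of Assumption M, JVV state only that $\mathbb EY^2<\infty$ and that, for a constant $c$, all $i,j$ and all $\zeta>2$,
$$\mathbb E|\phi_i(Z)|^\zeta\le c\,d_Z^{\zeta/2-1},\qquad \mathbb E|\psi_j(W)|^\zeta\le c\,d_W^{\zeta/2-1}. \tag{6.1}$$
This bounds each basis function, but it allows many of them to be large on the same small set. The next two results, proved in Appendix B, show where (6.1) fails and where it is enough.

**Proposition 6.1.** *There is a fixed law of $(Y,Z,W)$, with $\mathbb EY^2<\infty$, $T$ compact and injective and $\varphi=0$, for which the following holds. Along a sequence of sample sizes, there are bases satisfying (6.1) with $d_Z,d_W\to\infty$ and $d_Zd_W/n+\delta_Z+\delta_W\to0$, and yet*
$$\inf_{K\ge1}\mathbb E\|\widehat\varphi_K-\varphi\|^2\to\infty .$$

The zero function satisfies both source conditions for all $\beta$ and $\rho$. Read literally, both theorems of JVV would make this risk tend to zero.

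**Proposition 6.2.** *(i) If $|\boldsymbol\phi(Z)|^2\le\kappa$ and $|\boldsymbol\psi(W)|^2\le\kappa$ almost surely, and $\kappa\log\kappa\le an$ for a constant $a$, then (3.2) holds with $\sigma^2=\kappa/n$.*

*(ii) If (6.1) holds, $d_Z\asymp d_W$ and $d_Zd_W\log(d_Zd_W)\lesssim n$, then (3.2) holds with $\sigma^2=d_Zd_W/n$.*

**Remark 6.1.** By (ii), the two rates of JVV hold without Assumption M when, for example, $d_Z=d_W\asymp n^\gamma$ with $0<\gamma<1/2$.

Part (i) can give more. Suppose $d_Z=d_W=d$, $\kappa\asymp d$, $\delta_Z+\delta_W\lesssim d^{-\alpha}$ for some $\alpha>0$, and Assumption 4.1 holds with $\beta\le1$. Then Theorem 4.1 applies with $\sigma^2\asymp d/n$ instead of $d^2/n$. The choice $d\asymp n^{1/(2\alpha(\beta+1)+1)}$ yields the rate $n^{-2\alpha\beta/(2\alpha(\beta+1)+1)}$. □

# APPENDIX

## A The risk bound

**Lemma A.1.** *If $\sigma$ is a noise level, then (4.2) holds for all integers $K,m\ge1$, with a constant depending only on $m$, $C$, $L$ and an upper bound for $\|\varphi\|$. No source condition is required.*

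*Proof.* **Step 1: reduction to the bias.** Let $D=I-\mu^{-2}\widehat T^\star\widehat T$, so that $0\le D\le I$. Solving the recursion (3.4) gives
$$\widehat\varphi_K-\varphi=G(\widehat r-\widehat T\varphi)-S\varphi,\qquad S=D^K,\qquad G=\mu^{-2}\sum_{i=0}^{K-1}D^i\,\widehat T^\star. \tag{A.1}$$
We have $\|S\|\le1$. Also $\|G\|^2\le K$, because $GG^\star=\mu^{-2}(I-D^K)\sum_{i<K}D^i$ and $\mu\ge1$.

The range of $\widehat T^\star$ lies in $\Phi$, so $(I-P_Z)S=I-P_Z$. Since $r_d-T_d\varphi=Q_WT(I-P_Z)\varphi$, it follows that
$$\widehat r-\widehat T\varphi=(\widehat r-r_d)-(\widehat T-T_d)\varphi+Q_WT(I-P_Z)\,S\varphi .$$
The last term has norm at most $\delta_Z\|S\varphi\|$. By (3.2),
$$\mathbb E\|\widehat\varphi_K-\varphi\|^2\lesssim K\sigma^2+(1+K\delta_Z^2)\,\mathbb E\|S\varphi\|^2. \tag{A.2}$$

**Step 2: truncation and telescoping.** Let $t=\max(K^{-1/2},\eta)$. For $j\ge0$ define the nonrandom vectors
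$$x_j=\sum_{\lambda_k>t}\lambda_k^{-j}\theta_ku_k\quad(j\text{ even}),\qquad x_j=\sum_{\lambda_k>t}\lambda_k^{-j}\theta_kv_k\quad(j\text{ odd}).$$
Put $(A_j,\widehat A_j)=(T^\star,\widehat T^\star)$ for odd $j$ and $(A_j,\widehat A_j)=(T,\widehat T)$ for even $j$, so that $x_{j-1}=A_jx_j$. Let $B_0=I$ and $B_j=\widehat A_1\cdots\widehat A_j$. Then
$$B_{j-1}x_{j-1}-B_jx_j=B_{j-1}(A_j-\widehat A_j)x_j ,$$
and summing over $j$ yields
$$Sx_0=SB_mx_m+\sum_{j=1}^mSB_{j-1}(A_j-\widehat A_j)x_j. \tag{A.3}$$

**Step 3: bounding the terms.** The factors of $B_j$ alternate, so $B_jB_j^\star=(\widehat T^\star\widehat T)^j=\mu^{2j}(I-D)^j$. On the event $\|\widehat T\|\le L$ we have $\mu\le CL$, and hence
$$\|SB_j\|^2\le(CL)^{2j}\max_{0\le s\le1}s^j(1-s)^{2K}\le(CL)^{2j}\,j!\,K^{-j},$$
because $(1-s)^{2K}\le e^{-Ks}$ and $(Ks)^j\le j!\,e^{Ks}$. Moreover, (3.1) and (3.2) give $\mathbb E\|(A_j-\widehat A_j)x_j\|^2\lesssim\eta^2\|x_j\|^2$.

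Use (A.3) on this event. On its complement, which has probability at most $L\sigma^2$, use $\|Sx_0\|\le\|x_0\|$. We obtain
$$\mathbb E\|Sx_0\|^2\lesssim\frac{\|x_m\|^2}{K^m}+\eta^2\sum_{j=1}^m\frac{\|x_j\|^2}{K^{j-1}}+\sigma^2\|x_0\|^2\lesssim\frac{\|x_m\|^2}{K^m}+\eta^2\|x_1\|^2 .$$
The last step holds because every retained singular value satisfies $K^{-1}<\lambda_k^2\le1$. Since $\|S(\varphi-x_0)\|\le\|\varphi-x_0\|$,
$$\mathbb E\|S\varphi\|^2\lesssim\sum_{\lambda_k\le t}\theta_k^2+\sum_{\lambda_k>t}\Big\{(K\lambda_k^2)^{-m}+\frac{\eta^2}{\lambda_k^2}\Big\}\theta_k^2 .$$
For $\lambda_k\le t$ we have $\omega_m(\lambda_k)=1$. For $\lambda_k>t$ the term in braces is at most $2$, hence at most $2\omega_m(\lambda_k)$. Inserting this in (A.2) proves (4.2). □

## B Proofs for Section 6

*Proof of Proposition 6.1.* **The law.** Let $W$ be uniform on $[0,1)$, $V$ standard normal and $\xi$ a symmetric random sign, all independent. Put $Z=W+V \bmod 1$ and $Y=\xi W^{-1/4}$. Then $Z$ is uniform, $\mathbb EY^2=2$ and $r=0$. The operator $T$ multiplies the $k$th Fourier coefficient by $e^{-2\pi^2k^2}$. It is therefore compact and injective, and $\varphi=0$.

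**The bases.** Let $N\to\infty$ through powers of two, and set $n=N^{20}$ and $J=N^{18}$. Take for $\boldsymbol\phi$ the normalized indicators of $d_Z=N$ equal intervals.

To define $\Psi$, cut $[0,1/J)$ into $J$ cells $I_1,\dots,I_J$ of length $J^{-2}$, and cut $[1/J,1)$ into $J-1$ cells of length $1/J$. Let $\Psi$ be spanned by the indicators of these $d_W=2J-1$ cells. On the long cells use normalized indicators as basis functions. On the short cells use
$$\psi_j=\sqrt J\,\sum_{i=1}^JH_{ji}\mathbf 1_{I_i},\qquad j=1,\dots,J,$$
where $H$ has entries $\pm1$ and $HH'=J\cdot I$. A Kronecker power of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ is such a matrix.

This basis is orthonormal. Each of its members has modulus $\sqrt J$ on a set of measure $1/J$ and vanishes elsewhere. Thus both bases satisfy (6.1) with $c=1$, and $d_Zd_W/n\le2/N$. The meshes tend to zero, so $P_Z$ and $Q_W$ converge strongly to the identity. By compactness of $T$ we may take $\delta_Z,\delta_W\to0$.

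**The risk.** The kernel $\boldsymbol\psi(w)'\boldsymbol\psi(\tilde w)$ is the reciprocal of the cell length when $w$ and $\tilde w$ share a cell, and zero otherwise. Let
$$h=\widehat T1=n^{-1}\sum_l\boldsymbol\psi(\cdot)'\boldsymbol\psi(W_l).$$
Then $h(W_l)\ge J^2/n$ whenever $W_l<1/J$. From (A.1) and $\sum_{i<K}D^i\ge I$ we get, for every $K\ge1$,
$$\|\widehat\varphi_K\|\ge\mu^{-2}\|\widehat T^\star\widehat r\|\ge\mu^{-2}|\langle\widehat r,h\rangle|=\mu^{-2}\Big|\frac1n\sum_lY_lh(W_l)\Big| .$$
Neither $\mu$ nor $h$ depends on the signs $\xi_l$. Averaging over the signs first gives
$$\mathbb E\|\widehat\varphi_K\|^2\ge\mathbb E\Big[\mu^{-4}n^{-2}\sum_lW_l^{-1/2}h(W_l)^2\Big]. \tag{B.1}$$

Since $|\boldsymbol\phi(Z)|^2=d_Z$, summing variances as in (3.3) gives $\mathbb E\|\widehat T-T_d\|^2\le d_Zd_W/n\le2/N$. Hence $\mathbb P(\mu>2C)\le2/N$. The probability that no $W_l$ falls below $1/J$ is at most $e^{-n/J}=e^{-N^2}$. Outside these two events, the bracket in (B.1) is at least
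$$(2C)^{-4}J^{9/2}n^{-4}=(2C)^{-4}N .$$
The risk is therefore at least $(2C)^{-4}N(1-2/N-e^{-N^2})$ for every $K\ge1$. □

*Proof of Proposition 6.2.* (i) Take $L=\max(e^2,a+1,\mathbb EY^2)$. The coordinate vectors of $\widehat r$, $\widehat Tx$ and $\widehat T^\star y$ are sample means of
$$Y\boldsymbol\psi(W),\qquad (P_Zx)(Z)\,\boldsymbol\psi(W),\qquad (Q_Wy)(W)\,\boldsymbol\phi(Z).$$
These have second moments at most $\kappa\,\mathbb EY^2$, $\kappa\|x\|^2$ and $\kappa\|y\|^2$. This gives the three moment bounds in (3.2).

For the probability bound we use the matrix Chernoff inequality [Tropp (2012, Theorem 1.1)]. If $X_l$ are independent positive semidefinite $p\times p$ matrices with $\|X_l\|\le R$ almost surely and $\sum_l\mathbb EX_l=I$, it states that
$$\mathbb P\Big(\Big\|\sum_lX_l\Big\|\ge L\Big)\le p\,(e^{L-1}L^{-L})^{1/R}\qquad(L\ge1).$$
Apply it to $\Gamma_Z=n^{-1}\sum_l\boldsymbol\phi(Z_l)\boldsymbol\phi(Z_l)'$, with $R=\kappa/n$ and $p=d_Z=\mathbb E|\boldsymbol\phi(Z)|^2\le\kappa$. We find
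$$\mathbb P(\|\Gamma_Z\|\ge L)\le\kappa e^{-Ln/\kappa}\le e^{-n/\kappa}\le\kappa/n .$$
The same holds for the matrix $\Gamma_W$ built from $\boldsymbol\psi$. The Cauchy-Schwarz inequality gives $\|\widehat M\|^2\le\|\Gamma_Z\|\,\|\Gamma_W\|$, so $\mathbb P(\|\widehat T\|>L)\le2\kappa/n\le L\sigma^2$.

(ii) Take $\zeta$th roots in (6.1) and let $\zeta\to\infty$. This gives $\phi_i(Z)^2\le d_Z$ and $\psi_j(W)^2\le d_W$ almost surely. Part (i) then applies with $\kappa=\max(d_Z,d_W)^2\asymp d_Zd_W$, and the claim follows after enlarging $L$. □
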